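# Constant Step Distributed Optimization with Random Costs: Rates Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the Wang–Elia model, gradient tracking and EXTRA when the local costs are i.i.d., smooth and strongly convex. The error is the mean square distance to the minimizer of the expected cost. On every connected bounded degree network with $m$ nodes, its time average falls to order $1/m$ at a rate independent of $m$. Our main results concern vertex-transitive networks and costs satisfying a concentration assumption. There the Wang–Elia model is as fast as linear consensus, and EXTRA is as fast as any distributed algorithm can be. Both statements hold up to logarithms of the accuracy, for a constant step matched to that accuracy. If the step is fixed and the costs are twice differentiable at the optimum, the nonlinear iteration homogenizes to a linear consensus flow. This gives the exact asymptotic error on lattices of every dimension.**

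Keywords: Distributed optimization, small gain theorem, Laplacian spectrum, concentration, homogenization.

## I. Introduction

In estimation and learning over networks, every node holds a convex cost built from its own data, and the nodes minimize the sum by talking to their neighbors. Wang and Elia [1] introduced integral feedback to solve this problem with a constant step. EXTRA [2] and gradient tracking [3] rest on the same mechanism. On the evidence of simulations, it was conjectured in [1] that such a model can in some cases be about as fast as consensus.

The later theory is mostly a worst case theory. It provides linear convergence [2]–[4], optimal complexity [5], and tight rates for particular methods [6], [7]. These rates depend on the spectral gap, so they give no information on a large lattice until a number of iterations that grows with the network. For arbitrary costs this is unavoidable. When the data come from a common source, however, a neighborhood already determines a good solution. The question is whether the standard algorithms find it, and how fast.

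We answer this question for i.i.d. smooth, strongly convex costs, which need not be quadratic.

1. On every connected bounded degree graph, the time averaged error decays at a size independent rate, down to order $1/m$ (Theorem 3.2).
2. On vertex-transitive graphs, under a concentration assumption, we bound the error by the eigenvalue counting function of the network (Theorem 4.3). With a suitable constant step and up to logarithms, the Wang–Elia model matches consensus at every accuracy, and EXTRA is optimal among all algorithms (Corollary 4.4 and Proposition 4.5).
3. In the same setting, with a fixed step and costs twice differentiable at the optimum, the iterates agree to first order with a linear consensus flow (Theorem 5.1). On a $d$-dimensional lattice the error is an explicit constant times $k^{-d/2}$ for EXTRA, and times $k^{-d/4}$ for the other two methods.

The nodes can enforce the concentration assumption for any law with bounded gradients, by clipping and drawing one random gain each.

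The closest earlier work is that of Berthier, Bach and Gaillard [8], who obtained size independent rates for the linear problem of averaging i.i.d. values. Their accelerated averaging can be placed in an inner loop between gradient steps. Our concern is instead the single loop, time invariant algorithms, in which averaging and the nonlinearity interact. Analyses beyond the spectral gap exist for stochastic gradient methods [9]–[11], where the noise is renewed at every step. Here the randomness is frozen in the costs. Random data are exploited with a central server in [12], and a link between primal-dual iterations and accelerated averaging is made for quadratics in [13].

We use the loop transformation of [1], the frequency splitting of Nash [14], and eigenvalue counting arguments of Lyons and Oveis Gharan [15]. The use of variance inequalities comes from stochastic homogenization [16], [17], where it is usually combined with regularity estimates. Such estimates are not available for our vector valued iteration. The new step is to let the small gain theorem replace them: it bounds the variance of every Laplacian mode of the nonlinear trajectory, so that only the number of slow modes matters.

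Section II states the problem. Section III treats general graphs, Section IV proves the sharp bounds, and Section V identifies the limit. Section VI works out lattices, and Section VII concludes.

## II. Problem Formulation

A connected undirected graph has $m\ge2$ nodes. Node $i$ knows $f_i:\mathbb R^n\to\mathbb R$, and the problem is

$$\text{minimize}\quad \sum_{i=1}^m f_i(x). \tag{1}$$

Assumption 2.1: The edge weights satisfy $a_{ij}=a_{ji}\ge\beta>0$ and $\sum_j a_{ij}\le1/8$.

The weighted Laplacian $L$ then has spectrum in $[0,1/4]$. We call the network *transitive* if its weight preserving automorphisms can move any node to any other.

Node $i$ uses a map $g_i$, normally $\nabla f_i$.

Assumption 2.2: The maps $g_i$ are i.i.d., $\mathbb E|g_1(0)|^2<\infty$, and for some $\gamma<1$,

$$|x-x'-(g_i(x)-g_i(x'))|\le\gamma|x-x'|\quad\text{for all }x,x'. \tag{2}$$

Gradients of $\mu$-strongly convex, $\ell$-smooth costs satisfy (2) with $\gamma=(\ell-\mu)/(\ell+\mu)$, once the costs are multiplied by $2/(\ell+\mu)$. Note that each $g_i$ is 2-Lipschitz.

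The mean $\bar g=\mathbb Eg_1$ has a unique zero $x^*$, and $|\bar g(x)|\ge(1-\gamma)|x-x^*|$. For gradients, $x^*$ minimizes the expected cost, and the solution of (1) lies at mean square distance $O(1/m)$ from it. The upper bounds of Sections III and IV are never smaller than order $1/m$, so they hold for either target.

For two tuples of maps put

$$\operatorname{dist}(g,g')^2=\sum_i\sup_x|g_i(x)-g_i'(x)|^2 .$$

The following assumption is used from Section IV on.

Assumption 2.3: There is $C_*$ such that, for every $m$, every measurable real function $u$ of $m$ maps satisfying (2) that is 1-Lipschitz for $\operatorname{dist}$ has $\mathbb E(u-\mathbb Eu)^4\le C_*$.

Lemma 2.4: Assumption 2.3 holds in each of the following cases.

(a) $g_i(x)=g(x,\theta_i)$ is Lipschitz in $\theta_i$, uniformly in $x$. The $\theta_i$ are i.i.d. vectors with a density satisfying a Poincaré inequality $\operatorname{Var}U\le C\,\mathbb E|\nabla U|^2$.

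(b) The $\nabla f_i$ satisfy Assumption 2.2, $|\nabla f_1(0)|$ is bounded, and

$$g_i(x)=x-\vartheta_i\big(\Pi x-\nabla f_i(\Pi x)\big).$$

Here $\Pi$ projects onto a ball with $x^*$ in its interior. The gains $\vartheta_i$ are i.i.d. and independent of the costs. They have mean 1 and a density supported and bounded below on $[0,\bar\vartheta]$, where $1<\bar\vartheta<1/\gamma$.

*Proof:* In case (a), the Poincaré inequality holds for the product law with the same constant [18]. Applying it to $u$, and then to truncations of $(u-\mathbb Eu)^2$, gives the claim.

In case (b), $u$ is bounded, and for fixed costs it is Lipschitz in $(\vartheta_1,\dots,\vartheta_m)$ with a constant independent of $m$. Let $U$ be $u$ or $(u-\mathbb Eu)^2$. Let $U_i$ be its value at $\vartheta_i=0$, which does not depend on $(f_i,\vartheta_i)$. The Efron–Stein inequality and the lower bound on the density give

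$$\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2\le C\,\mathbb E|\nabla_\vartheta U|^2 .$$

We conclude as in (a). ∎

Case (a) includes the costs $f(x-\theta_i)$ and $f(x)-\theta_i'x$ with Gaussian data, and needs no change to the algorithm. Case (b) includes ridge regression and regularized logistic regression with arbitrary bounded data. Its modification preserves $x^*$ and satisfies (2) with gain $\bar\vartheta\gamma$.

*Notation.* Matrices of size $m$ act on $(\mathbb R^n)^m$ through the Kronecker product. A vector of $\mathbb R^n$ is identified with its $m$-fold repetition. For random vectors put $\langle X,Y\rangle=\mathbb E[X'Y]/m$, with norm $\|\cdot\|$. Unless stated otherwise, the positive constants $c,C$ depend only on $n$, $\gamma$, a bound on $\mathbb E|g_1(0)|^2$, and $C_*$ when it is assumed. They do not depend on the graph, the step or the time.

## III. The Discrete Time Model

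Let $G(x)$ stack the vectors $g_i(x_i)$. For a step $0<\alpha\le1/5$, consider

$$\begin{aligned}x(k+1)&=x(k)-Ax(k)-v(k)-\alpha G(x(k)),\\ v(k+1)&=v(k)+Kx(k),\end{aligned} \tag{3}$$

with $x(0)=v(0)=0$ and one of three choices:

| Method | $A$ | $K$ | $p$ |
|---|---|---|---|
| Wang–Elia | $L$ | $L^2$ | 2 |
| Gradient tracking | $2L$ | $L^2$ | 2 |
| EXTRA | $L$ | $L/2$ | 1 |

The first row is [1, (7)] with $v=Lz$ and the scalar gain absorbed in $L$ and $\alpha$. The second is [3] with mixing matrix $I-L$, tracker $y$, and $v=\alpha(y-G(x))-Lx$. The third is the summed form of [2]. In all cases

$$0\preceq 2K\preceq A\preceq I/2,\qquad L^2\preceq A^2\preceq4K. \tag{4}$$

The error is $e(k)=\|x(k)-x^*\|$. Let $N(s)$ be the fraction of eigenvalues of $K$ in $[0,s]$, and put

$$h_q(t)=\tfrac1m\operatorname{tr}(I+tK)^{-q},\qquad q\ge1 .$$

Then $N(s)\le(1+ts)^qh_q(t)$, $h_q(t)\le2^qh_q(2t)$, and $h_q(t)\ge(1+t)^{-q}$.

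As in [1], we regard (3) as the linear system

$$\begin{aligned}y(k+1)&=(1-\alpha)y(k)-Ay(k)-v(k)+\alpha u(k),\\ v(k+1)&=v(k)+Ky(k),\end{aligned} \tag{5}$$

in feedback with $u=y-G(y)$. Let $M$ be the map $u\mapsto y$ from the zero state. Write $\alpha\phi(k)$ for its step response, and $\psi(k)=\phi(k)-\phi(k-1)$. The free response of (5) is $\psi(k+1)y(0)-\phi(k)v(0)$.

The next lemma includes the unit gain property that was observed numerically in [1].

Lemma 3.1: The $\ell_2$ gain of $M$ is at most 1. Moreover,

$$\sum_k\psi(k)^2\preceq I/\alpha,\qquad \sum_kK\phi(k)^2\preceq I/\alpha .$$

*Proof:* Diagonalize $L$ and treat $A,K$ as scalars. If $K=0$, then $A=0$ and $\psi(k)=(1-\alpha)^{k-1}$, and the claims follow.

Let $K>0$, $b=A+\alpha$ and $b'=b-K$, so that $\alpha\le b'<b\le0.7$. The characteristic polynomial $(z-1)^2+b(z-1)+K$ is positive at $\pm1$, and its constant term lies in $(0,1)$. Hence it is stable.

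The transfer function is $\alpha/(\alpha+Z)$, where $Z=z-1+A+K/(z-1)$. For $z=\exp(\mathrm i\omega)\ne1$ and $s=\sin^2(\omega/2)$,

$$Z=-\varrho+\mathrm i\,(2s-K/2)\cot(\omega/2),\qquad \varrho=2s-A+K/2\le2s .$$

We need $|Z|^2\ge2\alpha\varrho$, which is clear unless $0<\varrho<2\alpha$. In that case (4) gives $s\le1/2$ and $K\le4s/3$. Therefore

$$|Z|^2\ge(4s/3)^2(1-s)/s\ge 8s/9\ge2\alpha\varrho .$$

Finally, $\phi(0)=0$, $\phi(1)=1$ and $\phi(k+2)=(2-b)\phi(k+1)-(1-b')\phi(k)$. Sum the square of this recursion, and also its product with $\phi(k+1)$. Solving the two resulting equations gives

$$K\sum_k\phi(k)^2=\frac{2-b'}{b'(4-b-b')},\qquad \sum_k\psi(k)^2=\frac{2}{b'(4-b-b')} .$$

Both are at most $1/\alpha$. ∎

By causality the gain bound holds on every finite horizon. So if part of the input of (5) is bounded by $\gamma|y(k)|$, then the $\ell_2$ norm of $y$ is at most $(1-\gamma)^{-1}$ times that of the response without this part. We call this the small gain bound.

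Theorem 3.2: Under Assumptions 2.1 and 2.2, for every $k\ge1$,

$$\frac1k\sum_{j=k}^{2k-1}e(j)^2\le Ch_1(k/\alpha)+C\exp(-c\alpha k).$$

*Proof:* Define $x^\circ(0)=0$ and $x^\circ(j+1)=x^\circ(j)-\alpha\bar g(x^\circ(j))$. Then $|x^\circ(j)-x^*|\le C\exp(-c\alpha j)$, and this path has total length at most $C$.

Put $\zeta_i(j)=g_i(x^\circ(j))-\bar g(x^\circ(j))$. The difference $y=x-x^\circ$ solves (5) from the zero state with input

$$y-(G(x)-G(x^\circ))-\zeta .$$

By the small gain bound, it suffices to estimate $M\zeta$ up to time $T=2k$.

Write $\zeta$ as a sum of steps with heights $\zeta(0)$ and $\zeta(j+1)-\zeta(j)$. The norms of these heights sum to at most $C$. Each height $\eta$ has i.i.d. centered components, so $\|\phi(j)\eta\|^2=\|\eta\|^2\operatorname{tr}\phi(j)^2/m$. In each mode, Lemma 3.1 gives

$$\alpha^2\sum_{j\le T}\phi(j)^2\le\min\{T,\alpha/K\}\le\frac{2T}{1+TK/\alpha}.$$

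The triangle inequality now yields $\sum_{j\le T}\|y(j)\|^2\le CTh_1(T/\alpha)$. ∎

To interpret such bounds, let $N_L(\lambda)$ be the fraction of eigenvalues of $L$ in $[0,\lambda]$. On a transitive network, let $V(r)$ be the number of nodes within distance $r$ of a node. The following arguments are those of [15], included for completeness.

Lemma 3.3: We always have $N_L(\lambda)\le1/m+4\sqrt{\lambda/\beta}$. On a transitive network, $N_L(\beta/(2r^2))\le4/V(r)$.

*Proof:* Let $Q$ project onto the eigenvalues in $(0,\lambda]$, and suppose $Q\ne0$. Let $\nu=Q_{ii}$ be its largest diagonal entry and $u$ its $i$th column. Then $u_i=|u|^2=\nu$ and $\sum_lu_l=0$. At most $4/\nu$ entries exceed $\nu/2$, so a path of at most $4/\nu$ edges joins $i$ to a node where $u\le\nu/2$. Hence $\lambda\nu\ge u'Lu\ge\beta\nu^3/16$, which proves the first claim.

For the second, let $Q$ project onto $[0,\lambda]$ with $\lambda=\beta/(2r^2)$, and denote its columns by $Q_i$. Transitivity gives $Q_{ii}=\nu=N_L(\lambda)$ and

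$$\sum_la_{il}|Q_i-Q_l|^2=2\operatorname{tr}(LQ)/m\le2\lambda\nu .$$

Thus nodes within distance $r$ satisfy $|Q_i-Q_l|^2\le\nu$, that is, $Q_{il}\ge\nu/2$. So $\nu=\sum_lQ_{il}^2\ge V(r)\nu^2/4$. ∎

Integration by parts gives, with $C_\beta$ depending on $\beta$,

$$h_q(t)\le\frac1m+C_\beta t^{-1/(2p)},\qquad \frac1m\operatorname{tr}(I-L)^{2t}\le\frac1m+C_\beta t^{-1/2}. \tag{6}$$

Remark 3.4: Take $\alpha=C(\log k)/k$ with $k$ large. For fixed $\beta$, the averaged error on every graph is then $O\big(1/m+(\sqrt{\log k}/k)^{1/p}\big)$. However, $h_1(t)\ge1/(1+t)$ on every graph. Theorem 3.2 therefore cannot detect the faster decay on well connected networks.

## IV. The Convergence Speed

In this section and the next, Assumptions 2.1–2.3 hold and the network is transitive.

The difficulty is that the nonlinearity can pass error from fast modes to slow modes, where it persists. We control this through the remaining motion of the trajectory,

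$$d(k)=x(k+1)-x(k),\qquad D(k)=\sum_{j\ge k}\|d(j)\|^2 .$$

We first bound $D$ by the error, and then bound the error by $D$. Both steps use the difference of two consecutive updates in (3):

$$Kx(k)=d(k)-d(k+1)-Ad(k)-\alpha\big[G(x(k+1))-G(x(k))\big]. \tag{7}$$

Lemma 4.1: We have $D(0)\le C\alpha$. For integers $s\ge0$ and $\tau\ge1/\alpha$,

$$D(s+\tau)\le\frac{C}{\alpha\tau}D(s)+C\sqrt{D(s)/\tau}\;\max_{s\le k\le s+\tau}e(k).$$

*Proof:* The pair $(d,Kx)$ solves (5) with an input bounded by $\gamma|d|$. Starting at time $k$, Lemma 3.1 and the small gain bound give

$$\alpha D(k)\le C\big(\|d(k)\|^2+\langle Kx(k),x(k)\rangle\big). \tag{8}$$

At $k=0$ the right side is at most $C\alpha^2$, which proves the first claim.

Put $S(k)=\langle d(k),x(k)-x^*\rangle$, and pair (7) with $x(k)-x^*$. By (4),

$$|\langle d,Ax\rangle|\le\tfrac12\langle Kx,x\rangle+2\|d\|^2 .$$

Consequently

$$\tfrac12\langle Kx(k),x(k)\rangle\le S(k)-S(k+1)+3\|d(k)\|^2+\|d(k+1)\|^2+2\alpha\|d(k)\|e(k).$$

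Insert this in (8), multiply by $\min\{k-s,\,s+\tau-k\}/\tau$, and sum over $s\le k\le s+\tau$. These weights vanish at both ends, have sum at least $c\tau$, and have increments at most $1/\tau\le\alpha$ in absolute value. Summation by parts and the monotonicity of $D$ give

$$\alpha\tau D(s+\tau)\le CD(s)+C\alpha\sum_{k=s}^{s+\tau}\|d(k)\|e(k).$$

The Cauchy–Schwarz inequality completes the proof. ∎

Now compare the trajectories $x,x'$ for two realizations $g,g'$. Their difference solves (5) from the zero state, with an input bounded by $\gamma|x-x'|+\operatorname{dist}(g,g')$. Hence

$$\sum_{j\le T}|x(j)-x'(j)|^2\le CT\operatorname{dist}(g,g')^2. \tag{9}$$

With Assumption 2.3, this limits the variance that any one mode can collect.

Lemma 4.2: For integers $k\ge0$ and $w\ge1/\alpha$,

$$e(k)^2\le CwD(k)+C(1+k/w)\,N(\alpha/w).$$

*Proof:* Let $P$ be the spectral projection of $K$ onto $[0,\alpha/w]$, and put

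$$\bar x=\frac1{w^2}\sum_{i,j=0}^{w-1}x(k+i+j),\qquad \Delta=\sqrt{2wD(k)} .$$

Any two of $x(k),\dots,x(k+2w)$ are within distance $\Delta$.

*Fast modes.* Average (7) with the weights defining $\bar x$. The first two terms telescope to

$$-\big[x(k+2w)-2x(k+w)+x(k)\big]/w^2,$$

and the others telescope once. Thus $K\bar x=U_1+AU_2$, where $\|U_1\|\le4\alpha\Delta/w$ and $\|U_2\|\le\Delta/w$. On the range of $I-P$ we have $K^{-1}\preceq(w/\alpha)I$ and $K^{-1}A\preceq2K^{-1/2}\preceq2wI$. Hence $\|(I-P)\bar x\|\le6\Delta$, and

$$\|x(k)-P\bar x\|\le7\Delta. \tag{10}$$

*Slow modes.* Each iterate has weight at most $1/w$ in $\bar x$. By (9), $\bar x$ is a $\Lambda$-Lipschitz function of $g$, with $\Lambda^2=C(1+k/w)$. Expand $P\bar x$ in an orthonormal basis of the range of $P$. There are $nmN(\alpha/w)$ coefficients, and by Assumption 2.3 each has variance at most $C\Lambda^2$. Together with (10),

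$$\sigma:=\|x(k)-\mathbb Ex(k)\|\le7\Delta+C\Lambda\sqrt{N(\alpha/w)} .$$

*The mean.* By transitivity, $\mathbb Ex_i(k)$ equals a vector $a$ independent of $i$. Let $\hat g$ be the average of $\mathbb Eg_i(x_i(j))$ over all nodes and over $k\le j<k+w$. The entries of $v$ and of $Ax$ sum to zero over the nodes, so (3) gives $|\hat g|\le\Delta/(\alpha w)\le\Delta$. Since $g_i$ is 2-Lipschitz, $|\hat g-\bar g(a)|\le2(\Delta+\sigma)$. Therefore

$$(1-\gamma)|a-x^*|\le3\Delta+2\sigma .$$

The claim follows from $e(k)\le\sigma+|a-x^*|$. ∎

The two lemmas form a contraction, which gives our main result.

Theorem 4.3: Let Assumptions 2.1–2.3 hold on a transitive network. For all $k\ge0$ and $0<\alpha\le1/5$,

$$e(k)^2\le C(1+\alpha k)\,N(\alpha^2)+C\exp(-c\alpha k). \tag{11}$$

Moreover, for every $q\ge1$, with $C_q$ depending also on $q$,

$$e(k)^2+kD(k)\le C_q\big[h_q(k/\alpha)+(1+\alpha k)^{-q}\big]. \tag{12}$$

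*Proof:* Let $R\ge1$ and $w\ge1/\alpha$ be integers. Use Lemma 4.1 with $\tau=Rw$, and bound the maximum by Lemma 4.2. Since $D$ is nonincreasing, Young's inequality gives

$$wD(s+Rw)\le\frac{C_0}{\sqrt R}\,wD(s)+C_R(1+s/w)N(\alpha/w), \tag{13}$$

where $C_0$ does not depend on $R$. Put $w_0=\lceil1/\alpha\rceil$, so that $w_0D(0)\le C$.

For (11), take $w=w_0$ and fix $R$ with $C_0/\sqrt R\le1/2$. Iterating (13) bounds $w_0D(k)$ by the right side of (11). Lemma 4.2 then gives (11).

For (12), let $B(k)$ denote the bracket on its right side. Then $B(t)\le2^qB(2t)$ and $N(\alpha/w)\le2^qB(w)$. Fix $R$ with $2C_0/\sqrt R\le2^{-q-1}$, and put

$$w_j=2^jw_0,\qquad Y_j=w_jD(Rw_j)/B(w_j).$$

We have $Y_0\le C_q$, and (13) with $s=Rw_j$ gives $Y_{j+1}\le Y_j/2+C_q$. So $Y_j$ is bounded by a constant $C_q$. For $Rw_j\le k<Rw_{j+1}$, Lemma 4.2 with $w=w_j$ now gives (12). For $k<Rw_0$, use Lemma 4.2 with $w=w_0$ and note that $B(k)$ is bounded below. ∎

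We compare this with two benchmarks. The first is the consensus iteration $y(t+1)=(I-L)y(t)$, started from i.i.d. values of unit variance. Its mean square distance from their expectation is

$$\varepsilon(t)=\tfrac1m\operatorname{tr}(I-L)^{2t}.$$

The second is a central processor holding all costs within distance $r$ of a node. Its error is of order $1/V(r)$.

Corollary 4.4: Under the hypotheses of Theorem 4.3, the following hold.

(a) Let $t\ge5$ be an integer and $J=\log(2/\varepsilon(t))$. The Wang–Elia model and gradient tracking, with $\alpha=1/t$, satisfy

$$e(k)^2\le CJ\,\varepsilon(t)\quad\text{at }k=\lceil CJt\rceil .$$

(b) Let $r\ge1$ be an integer and $J=\log(2V(r))$. EXTRA, with $\alpha=\sqrt\beta/(2r)$, satisfies

$$e(k)^2\le CJ/V(r)\quad\text{at }k=\lceil CJr/\sqrt\beta\rceil .$$

*Proof:* In (a), $N(\alpha^2)=N_L(1/t)\le(1-1/t)^{-2t}\varepsilon(t)\le10\varepsilon(t)$. In (b), $N(\alpha^2)=N_L(2\alpha^2)\le4/V(r)$ by Lemma 3.3. Apply (11). ∎

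Part (a) proves the conjecture of [1] in this setting, up to the factor $J$. It applies at every time scale, including times far below the mixing time. We next show that these bounds are sharp up to logarithms.

Proposition 4.5: Let $n=1$ and $g_i(x)=x-\theta_i$, with $\theta_i$ independent Gaussians of mean $x^*$ and variance 1.

(a) If $x^*=1$, each of the three methods satisfies $e(k)^2\ge cN(1/(25k^2))$ for every $0<\alpha\le1/5$ and $k\ge1$.

(b) Any algorithm with $k$ rounds of communication between neighbors has mean square error at least $c/V(k)$ for some $x^*\in[-1,1]$. If $r$ is at most the diameter, attaining the accuracy of Corollary 4.4(b) for all such $x^*$ requires $k+1\ge cr/J$.

*Proof:* (a) Here $x(k)=\alpha\phi(k)\theta$, so

$$e(k)^2=(1-\alpha)^{2k}+\alpha^2\operatorname{tr}\phi(k)^2/m .$$

If $\alpha k<1$, the first term is at least $c$. Otherwise, consider a mode with $K\le1/(25k^2)$, so that $A\le2/(5k)$. Let $\phi_0(j)=(1-(1-\alpha)^j)/\alpha$. The difference $\phi-\phi_0$ is the convolution of $\psi$ with $-A\phi_0(j)-K\sum_{i<j}\phi_0(i)$. By Lemma 3.1,

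$$|\phi(k)-\phi_0(k)|\le\sqrt{k/\alpha}\,(A+Kk)\,\phi_0(k)\le\phi_0(k)/2 .$$

Thus $\alpha\phi(k)\ge c$ in each such mode.

(b) The output of a node depends on at most $V(k)$ samples. For $x^*=\pm V(k)^{-1/2}$, the two laws of these samples have total variation distance bounded away from 1. This gives the first claim.

For the second, the first claim forces $V(r)\le CJ\,V(k)$. Packing disjoint balls of radius $k$ along a geodesic of length $r$ gives $V(r)\ge V(k)(r-k)/(2k+1)$. Hence $k+1\ge cr/J$. ∎

Remark 4.6: The lower bound allows unlimited messages, memory and knowledge of the graph. So for fixed $\beta$ and fixed constants in Assumptions 2.2 and 2.3, EXTRA is within a factor $O(J^2)$ of the best possible iteration count on every transitive network.

## V. The Homogenized Model

We now fix $\alpha$ and identify the leading term of the error. Suppose that $g_i$ is almost surely differentiable at $x^*$, with a symmetric Jacobian $H_i$. Put $H=\mathbb EH_1$ and $\xi_i=g_i(x^*)$. The eigenvalues of $H$ lie in $[1-\gamma,1+\gamma]$. Define

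$$X(k)=-\exp\Big(-\frac k\alpha K\otimes H^{-1}\Big)(I\otimes H^{-1})\,\xi .$$

This is a linear consensus flow started from the local Newton corrections $-H^{-1}\xi_i$.

Theorem 5.1: Let Assumptions 2.1–2.3 and the above differentiability condition hold. Fix the law of $g_1$ and the numbers $\alpha$, $\beta$ and $q\ge1$. Uniformly over transitive networks, as $\min\{k,m\}\to\infty$,

$$\|x(k)-x^*-X(k)\|^2=o\big(h_q(k)\big).$$

*Proof:* Constants may now depend on all the fixed quantities. Write $\tilde x=x-x^*$ and $h=h_q(k)$. By (6), $h\to0$. Since $h\ge(1+k)^{-q}$, terms that are exponentially small in $k$ are negligible. By (12),

$$e(j)^2+jD(j)\le Ch_q(j).$$

*Step 1: A smooth approximation.* Fix $R\ge1$. For large $j$, form $P$ and $\bar x$ as in Lemma 4.2 at time $j$, with $w=\lceil j/R\rceil$. Put $U=P\bar x-x^*$, which lies in the range of $P$. We claim that

$$\|\tilde x(j)-U\|^2\le\frac CRh_q(j),\qquad \mathbb E|U_i|^4\le C_Rh_q(j)^2. \tag{14}$$

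The first bound is (10). For the second, transitivity gives $P_{ii}=N(\alpha/w)\le C_Rh_q(j)$ and $|\mathbb EU_i|^2\le\|U\|^2\le Ch_q(j)$. Also $U_i$ is Lipschitz in $g$ with constant $\Lambda\sqrt{P_{ii}}$, where $\Lambda^2\le CR$. Assumption 2.3 gives the claim.

From now on, $P$ denotes this projection at time $k$. By (14) and the inequality $\exp(-ct)\le C(1+t)^{-q-1}$,

$$\|(I-P)\tilde x(k)\|^2+\|(I-P)X(k)\|^2\le Ch/R. \tag{15}$$

*Step 2: The linear terms.* Put

$$r_i(j)=g_i(x_i(j))-\xi_i-H\tilde x_i(j).$$

Define $\phi_H,\psi_H$ like $\phi,\psi$, with $I-\alpha H$ in place of $1-\alpha$ in (5). Then

$$\tilde x(k)=-\psi_H(k+1)x^*-\alpha\phi_H(k)\xi-\alpha\sum_{j<k}\psi_H(k-j)r(j). \tag{16}$$

On the range of $P$ we have $K\le\alpha R/k$ and $A=o(1)$. For an eigenvalue $\eta$ of $H$, the characteristic roots are therefore

$$z_1=1-(1+o(1))\frac{K}{\alpha\eta},\qquad z_2=1-\alpha\eta+o(1).$$

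Since $\phi_H(j)=(z_1^j-z_2^j)/(z_1-z_2)$, we obtain, uniformly over these modes,

$$\alpha\phi_H(k)=\eta^{-1}\exp\Big(-\frac{kK}{\alpha\eta}\Big)+o(1),\qquad |\psi_H(j)|\le C\big(\exp(-cj)+R/k\big). \tag{17}$$

On constant vectors, $\psi_H(j)=(I-\alpha H)^{j-1}$. Also $\|P\xi\|^2\le C_Rh$. Hence the projection of the first two terms of (16) is $PX(k)$, up to an error $o(\sqrt h)$. It remains to estimate the projected sum. Fix $0<\delta<1/2$ and split the sum at $j=\delta k$.

*Step 3: Early times.* For two realizations,

$$|r(j)-r'(j)|\le4|x(j)-x'(j)|+2\operatorname{dist}(g,g').$$

By (9) and (17), the projected sum over $j<\delta k$ is $CR\delta$-Lipschitz in $g$ for large $k$. It lies in the range of $P$, so its centered part has squared norm at most $C_R\delta^2h$. Its mean is exponentially small, because $\mathbb Er(j)$ is bounded and constant across nodes.

*Step 4: Late times.* By (17), the operator norms of $\psi_H(k-j)P$ sum to at most $CR$. It is therefore enough to show, for fixed $R$ and $\delta$, that

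$$\max_{\delta k\le j<k}\|Pr(j)\|^2=o(h). \tag{18}$$

For such $j$ we have $h_q(j)\le\delta^{-q}h$. Take $U$ from Step 1 at time $j$, with a new parameter $R'$. Replacing $\tilde x(j)$ by $U$ changes $r(j)$ by at most $C\delta^{-q}h/R'$ in squared norm. After this replacement, its $i$th component is $Y_iU_i+\rho_i$, where

$$Y_i=H_i-H,\qquad \rho_i=g_i(x^*+U_i)-\xi_i-H_iU_i .$$

We have $|\rho_i|\le|U_i|\,\kappa_i(|U_i|)$ for i.i.d. nondecreasing moduli $\kappa_i\le4$, which tend to zero at the origin almost surely. For every $t>0$,

$$\mathbb E\kappa_i(|U_i|)^4\le\mathbb E\kappa_1(t)^4+256\,\mathbb P(|U_i|>t).$$

The left side thus tends to zero. By (14) and Cauchy–Schwarz, $\|\rho\|^2=o(h)$.

For the remaining term, fix an integer $s$ and let $W=(I-L)^s$, a symmetric stochastic matrix. By (4), $L$ has norm $o(1)$ on the ranges of both spectral projections in use. Hence $\|PYU\|\le\|WYU\|+o(\sqrt h)$. Write

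$$(WYU)_i=\sum_lW_{il}Y_l(U_l-U_i)+\Big(\sum_lW_{il}Y_l\Big)U_i .$$

By Jensen's inequality, the first term has squared norm at most $C\langle U,(I-W)U\rangle=o(h)$. The $Y_l$ are independent, centered and bounded, so

$$\mathbb E\Big|\sum_lW_{il}Y_l\Big|^4\le C\Big(\sum_lW_{il}^2\Big)^2 .$$

By transitivity, (6) and (14), the second term has squared norm at most $C_{R',\delta}(1/m+s^{-1/2})h$. Let $\min\{k,m\}\to\infty$, then $s\to\infty$, and then $R'\to\infty$. This proves (18).

Combining the four steps,

$$\limsup\ \|\tilde x(k)-X(k)\|^2/h\le C/R+C_R\delta^2 .$$

Let $\delta\to0$ and then $R\to\infty$. ∎

## VI. Examples

Consider the $d$-dimensional discrete torus with $m$ nodes and fixed weights $\beta\le1/(16d)$. The case $d=1$ is the ring topology simulated in [1]. The Laplacian eigenvalues are $2\beta\sum_{j=1}^d(1-\cos\omega_j)$, with $\omega$ on a uniform grid in $[-\pi,\pi)^d$. Hence $N(s)$ is of order $1/m+s^{d/(2p)}$ for $s\le1$. In this section constants may depend on $d$ and $\beta$.

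Under Assumptions 2.2 and 2.3, take $\alpha=C(\log k)/k$ with $k$ large. Then (11) gives

$$e(k)^2\le C\log k\,\Big[\frac1m+\Big(\frac{\log k}{k}\Big)^{d/p}\Big].$$

By Proposition 4.5(a), no choice of step in $(0,1/5]$ improves the exponent $d/p$ in general. For a fixed step we obtain the exact asymptotics.

Corollary 6.1: Under the hypotheses of Theorem 5.1, let $\Sigma=\mathbb E\xi_1\xi_1'$ and $\nu=d/(2p)$. On the torus, as $k\to\infty$ and $m/k^\nu\to\infty$,

$$k^\nu e(k)^2\to\Big(\frac{\alpha}{p\beta^p}\Big)^{\nu}\operatorname{tr}\big(H^{\nu-2}\Sigma\big)\int_{\mathbb R^d}\exp(-|\omega|^{2p})\frac{d\omega}{(2\pi)^d}.$$

Moreover, $k^{\nu/2}(x_i(k)-x^*)$ converges in law to a centered Gaussian.

*Proof:* Choose $q>\max\{1,\nu\}$. Then $h_q(k)=O(k^{-\nu})$, so Theorem 5.1 lets us replace $x(k)-x^*$ by $X(k)$. We have

$$\|X(k)\|^2=\frac1m\sum_\omega\operatorname{tr}\Big[H^{-2}\exp\Big(-\frac{2kK(\omega)}\alpha H^{-1}\Big)\Sigma\Big].$$

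Here $2K(\omega)\sim p\beta^p|\omega|^{2p}$ near zero, and $K(\omega)\ge c|\omega|^{2p}$ everywhere. After rescaling $\omega$ by $k^{1/(2p)}$, this is a dominated Riemann sum with the stated limit. The covariance of $k^{\nu/2}X_i(k)$ converges in the same way. This vector is a sum of the i.i.d. $\xi_l$ with coefficients of size $O(k^{-\nu/2})$ whose squares have bounded sum. Lindeberg's theorem applies. ∎

The table collects the orders of the mean square error before the level $1/m$ is reached.

| Method | Fixed step | Best constant step, up to logarithms |
|---|---|---|
| Wang–Elia, gradient tracking | $k^{-d/4}$ | $k^{-d/2}$ |
| EXTRA | $k^{-d/2}$ | $k^{-d}$ |

For comparison, linear consensus gives $k^{-d/2}$, and no algorithm can guarantee better than $k^{-d}$. In both columns, the second Laplacian in the integral loop halves the exponent.

## VII. Conclusions and Discussion

For i.i.d. smooth, strongly convex costs, three standard constant step methods converge, down to the statistical level $1/m$, at rates independent of the network size. On transitive networks and under Assumption 2.3, we determined these rates up to logarithms. On lattices with a fixed step, and with costs twice differentiable at the optimum, we determined them exactly.

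We have not optimized the dependence on the condition number or on $n$. On irregular graphs the mean of the iterates can vary from node to node, and there we proved only Theorem 3.2. Sharp rates for such graphs remain open, as do sharp rates for nonsmooth costs such as the median problem of [1].
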